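# Projection-Free Bandit Learning When Projection Is Intractable: Tight Regret and Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with time-varying constraints when the domain is accessed through a linear optimization oracle. Under bandit feedback, Frank–Wolfe methods have regret of order $T^{3/4}$ for convex losses and $T^{2/3}$ for strongly convex losses, although $\sqrt T$ is statistically possible. We prove that these rates are optimal when the oracle accepts only nonnegative costs, as shortest-path, minimum-cut and approximation algorithms typically do. Improving either exponent requires exponentially many oracle calls. On an explicit family of polytopes, it is impossible in polynomial time unless NP = RP.

The $T^{2/3}$ lower bound already holds for linear losses. Hence the bandit reduction of Kakade, Kalai and Ligett has the optimal exponent, which answers an open question of Hazan, Hu, Li and Li in the negative. In contrast, an approximate oracle that accepts both signs allows $\widetilde O(\sqrt T)$ regret for linear losses.

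We also give an algorithm that attains the convex and strongly convex regret rates with one oracle call per round. For strongly convex losses, it lowers the cumulative constraint violation from $O(T^{5/6})$ to $O(T^{3/4})$, which solves the problem left open by Wang, Wan and Zhang.

## 1 Introduction

In constrained online convex optimization (COCO), a learner repeatedly picks a point $x_t$ in a convex domain $\mathcal K\subset\mathbb R^d$, and is then evaluated by a convex loss $f_t$ and a convex constraint $g_t$. Let $\mathcal U$ be a benchmark set, usually $\mathcal K$ itself, and let $\mathcal U^*$ consist of its points that satisfy $g_t\le0$ in every round. Performance is measured by the regret

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal U^*}\sum_{t=1}^Tf_t(u)\tag{1}$$

and by the cumulative constraint violation (CCV)

$$Q_T=\sum_{t=1}^T\max\{0,g_t(x_t)\}.\tag{2}$$

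Projection-free methods are designed for domains on which projection is slow or intractable, and they use linear optimization in its place. Wang, Wan and Zhang (2025) obtained projection-free regret and CCV of order $(T^{3/4},T^{3/4})$ for convex losses and $(T^{2/3},T^{5/6})$ for strongly convex losses. Up to logarithms, their bounds also hold under bandit feedback. They asked whether the $T^{5/6}$ can be reduced. A more basic question is whether the bandit regret must stay so far above $\sqrt T$.

The answer depends on the oracle. If it is exact in every direction, the ellipsoid method yields separation and projection in polynomial time (Grötschel, Lovász and Schrijver 1988). Regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ is then attainable with polynomially many calls (Bubeck, Lee and Eldan 2017). So projection can be intractable only when the efficient oracle is restricted or approximate. The usual restriction is that costs must be nonnegative, and we call such an oracle *one-sided*.

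Kakade, Kalai and Ligett (2009) showed that a one-sided approximation oracle gives $O(\sqrt T)$ approximate regret for linear losses under full information. Given an exploration basis, they obtained $O(T^{2/3})$ under bandit feedback. Garber (2017) and Hazan, Hu, Li and Li (2018) reduced the number of calls but kept the exponent $2/3$. The latter asked for an efficient bandit algorithm with $\widetilde O(\sqrt T)$ regret.

Our main result is that no such algorithm exists. The hard domain has many tied decisions and one slightly better decision, indexed by a sign vector. No nonnegative query exposes the better decision unless it nearly spells out that vector. The learner must therefore estimate the signs from its feedback, and every informative decision is costly.

**Contributions.**

- For exact one-sided oracles and any budget between $T$ and $e^{d/40}$ calls, we determine the minimax bandit regret for convex and strongly convex losses up to universal constants. We also prove a matching lower bound on the CCV of regret-optimal learners (Theorems 2 and 3).
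- We show that $T^{2/3}$ is optimal for linear losses at every approximation ratio (Corollary 1), and that all these exponents are NP-hard to improve (Theorem 4).
- We improve all four CCV bounds of Wang, Wan and Zhang with a single algorithm, which also works with weaker oracles (Theorems 1 and 2).
- For linear losses, we show that approximation alone is no obstacle to $\widetilde O(\sqrt T)$ regret (Theorem 5).

## 2 Related Work

| Result | Oracle | Losses | Feedback | Regret | CCV |
|---|---|---|---|---|---|
| Wang et al. (2025) | exact, two-sided | cvx | both | $O(T^{3/4})$ | $O(T^{3/4}\log T)$ |
| Wang et al. (2025) | exact, two-sided | str-cvx | both | $\widetilde O(T^{2/3})$ | $\widetilde O(T^{5/6})$ |
| Kakade et al. (2009) | approx., one-sided | linear | bandit | $O(T^{2/3})$ | n/a |
| **Theorems 1, 2** | any | cvx | both | $O(T^{3/4})$ | $O(T^{3/4}\log^{1/4}T)$ |
| **Theorems 1, 2** | any | str-cvx | both | $O(T^{2/3})$ | $O(T^{3/4})$ or $O(T^{2/3})^\dagger$ |
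| **Theorem 3** | exact, one-sided | cvx | bandit | $\Omega(T^{3/4})$ | $\Omega(T^{3/4})^\ddagger$ |
| **Theorem 3** | exact, one-sided | str-cvx or linear | bandit | $\Omega(T^{2/3})$ | $\Omega(T^{2/3})^\ddagger$ |
| **Theorem 5** | approx., two-sided | linear | bandit | $\widetilde O(\sqrt T)$ | n/a |

*Table 1: Dependence on $T$; cvx means convex and str-cvx means strongly convex. † With $\lceil T^{1/3}\rceil$ calls per round instead of one. ‡ For learners whose regret has the displayed order.*

### 2.1 Projection-Free Online Convex Optimization

Online Frank–Wolfe has $O(T^{3/4})$ regret (Hazan and Kale 2012). Strong convexity improves this to $O(T^{2/3})$ (Wan and Zhang 2021; Kretzu and Garber 2021). Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) recently proved $\Omega(T^{3/4})$ lower bounds for one call per round in high dimension. Those bounds fall to $\sqrt T$ once $T^2$ calls are allowed in total, whereas ours persist under exponentially many calls.

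Our algorithm keeps a feasible point together with a possibly infeasible target. This idea comes from Kakade et al. (2009) and Garber and Kretzu (2022).

### 2.2 Constrained Online Convex Optimization

With projections, Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $\widetilde O(\sqrt T)$ CCV using an exponential Lyapunov function. Balasundaram, Mahendran and Vaze (2026) improved the CCV in dimension two.

Without projections, Garber and Kretzu (2024) obtained $O(T^{7/8})$ CCV. Wang et al. (2025) and Sarkar et al. (2025) reduced it to $\widetilde O(T^{3/4})$. The multiplicative growth of our regularization weight is adapted from the Lyapunov method.

### 2.3 Bandit Feedback

Without computational limits, bandit convex optimization admits regret $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al. 2026). Rajaraman and Han (2026) proved a statistical lower bound of $\Omega(\sqrt d\,T^{3/4})$ for $d^2\lesssim T\lesssim d^{10/3}$. Hu et al. (2016) proved limits for methods that see only biased gradient estimates. Neither result excludes an efficient algorithm with $\mathrm{poly}(d)\sqrt T$ regret.

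The closest predecessor of our construction is an example of Kakade et al. (2009), in which a hidden decision defeats a learner that has *no* exploration basis. Our learner is given a whole ball of feasible points. We also use the costly revealing actions of partial monitoring (Cesa-Bianchi, Lugosi and Stoltz 2006). Like Rajaraman and Han, we mask an informative branch of the loss by taking a maximum.

## 3 Preliminaries

Let $\mathcal B$ be the Euclidean unit ball, and let $\mathcal C$ be either $\mathbb R^d$ or $\mathbb R^d_+$. We rescale so that the radius, Lipschitz constants and function values are at most one.

**Assumption 1.** The sets $\mathcal K$ and $\mathcal U$ are compact convex subsets of a convex set $\mathcal X\subseteq\mathcal B$. The learner is given a ball $c+r\mathcal B\subseteq\mathcal K$.

**Assumption 2.** The convex functions $f_t,g_t:\mathcal X\to[-1,1]$ are fixed in advance. At every point they have subgradients $\nabla f_t(x),\nabla g_t(x)\in\mathcal C\cap\mathcal B$. For a known $\mu\in[0,1/2]$ and all $x,y\in\mathcal X$,
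$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Assumption 3.** The set $\mathcal U^*$ is nonempty.

The case $\mu=0$ is that of general convex losses. When $\mathcal C=\mathbb R^d_+$, losses and constraints are nondecreasing in each coordinate.

**Definition 1.** An *oracle* is a map $\mathcal O:\mathcal C\to\mathcal K$ such that
$$\langle\ell,\mathcal O(\ell)\rangle\le\min_{u\in\mathcal U}\langle\ell,u\rangle\qquad\text{for all }\ell\in\mathcal C .$$
It is *two-sided* if $\mathcal C=\mathbb R^d$, *one-sided* if $\mathcal C=\mathbb R^d_+$, and *exact* if $\mathcal U=\mathcal K$.

The separate benchmark set follows Hazan et al. (2018). An $\alpha$-approximation algorithm corresponds to $\mathcal U=\alpha\mathcal K$. For linear losses without constraints, (1) is then the usual $\alpha$-regret. The setting of Wang et al. (2025) is the exact two-sided case.

**Definition 2.** A *learner* may be randomized, accesses $\mathcal K$ through the given ball and the oracle, and plays in $\mathcal K$ almost surely on every instance. Under *bandit feedback* it observes $f_t(x_t)$ and $g_t(x_t)$. Under *full information* it also observes their subgradients at $x_t$.

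Write $[z]$ for $z$ if $\mathcal C=\mathbb R^d$, and for the coordinatewise positive part $z^+$ if $\mathcal C=\mathbb R^d_+$. The next lemma follows by checking each coordinate.

**Lemma 1.** For $z,q\in\mathbb R^d$ and $\ell\in\mathcal C$,
$$\langle[z],z\rangle=\|[z]\|^2,\qquad\langle\ell,z\rangle\le\langle\ell,[z]\rangle,\qquad\|[z+q]\|\le\|[z]+q\| .$$

For $T\ge2$ and $\kappa\ge1$, with the convention $1/0=\infty$, define
$$\Gamma_\kappa=\min\left\{\kappa^{1/2}T^{3/4},\ \mu^{-1/3}(\kappa T)^{2/3}\right\},\qquad\Lambda=\min\{\ln T,1/\mu\}.\tag{3}$$
In theorem statements, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## 4 Main Results

We first give the algorithm for the two feedback models, and then the lower bounds. All proofs are in the appendices.

### 4.1 Algorithm for the Full-Information Setting

Algorithm 1 maintains $w_t\in\mathcal K$ and a target $y_t\in\mathbb R^d$. Their discrepancy is $p_t=[w_t-y_t]$, and we write $\omega(p)=\min\{\|p\|^2,\|p\|^4\}$. The target descends on the surrogate loss
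$$\tilde f_t=f_t+\frac{h_t}{4\delta_t},\qquad h_t(x)=\big(g_t(x)-2\|p_t\|-3\delta_t\big)^+ .\tag{4}$$
The penalty ignores violations that the current discrepancy could explain. As a result, the Frank–Wolfe error is never multiplied by the large penalty weight.

> **Algorithm 1: Paired Frank–Wolfe with Time-Varying Constraints**
>
> **Input:** $\kappa\ge1$ and the number $m\ge1$ of calls per round.
>
> Set $w_1=y_1=c$ and $W_1=64\Gamma_\kappa$. For $t=1,\dots,T$:
>
> 1. Set $p_t=[w_t-y_t]$ and $\delta_t=\big(\kappa^2/(W_1+\mu(t-1))\big)^{1/3}$.
> 2. Play $x_t$ and compute $q_t$ by (5) or (6).
> 3. Set $W_{t+1}=\big(1+m\,\omega(p_t)/40\big)W_t+\mu$.
> 4. Set $w=w_t$ and $y=w_t+\big(W_t(y_t-w_t)-q_t\big)/W_{t+1}$.
> 5. Repeat $m$ times:
>    - Set $p=[w-y]$ and $\gamma=\min\{1,\|p\|^2\}/5$.
>    - Let $v\in\{\mathcal O(p),w\}$ minimize $\langle p,v\rangle$.
>    - Update $w\leftarrow w+\gamma(v-w)$ and $y\leftarrow y+\gamma p$.
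> 6. Set $(w_{t+1},y_{t+1})=(w,y)$.

Apart from the oracle, a round takes $O(md)$ operations. Under full information we take $\kappa=1$ and
$$x_t=w_t,\qquad q_t=\nabla f_t(x_t)+\frac{\mathbf 1\{h_t(x_t)>0\}}{4\delta_t}\nabla g_t(x_t).\tag{5}$$

**Theorem 1.** Under Assumptions 1–3 and with any oracle, Algorithm 1 with (5) satisfies
$$\mathrm{Regret}_T\le152\,\Gamma_1,\qquad Q_T=O\big(\Gamma_1+T^{3/4}(\Lambda/m)^{1/4}\big).$$

**Remark.** For constant $\mu>0$ and $m=1$, the bounds are $O(T^{2/3})$ and $O(T^{3/4})$. Thus the faster regret rate costs nothing in CCV, which answers the question of Wang et al. (2025).

### 4.2 Algorithm for the Bandit Setting

Take $\kappa=d/r$ and draw $\theta_t$ uniformly from the unit sphere. We use the one-point estimator of Flaxman, Kalai and McMahan (2005):
$$x_t=(1-\delta_t)w_t+\delta_t(c+r\theta_t),\qquad q_t=\frac{\kappa}{\delta_t}\tilde f_t(x_t)\,\theta_t .\tag{6}$$

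**Theorem 2.** Let $\kappa=d/r$ and $T\ge\kappa^2$. Under Assumptions 1–3 and with any oracle, Algorithm 1 with (6) satisfies
$$\mathbb E[\mathrm{Regret}_T]\le152\,\Gamma_\kappa,\qquad\mathbb E[Q_T]=O\big(\Gamma_\kappa+T^{3/4}(\Lambda/m)^{1/4}\big).$$

**Remark.** The CCV is $O(\Gamma_\kappa)$ if $m=\lceil T^{1/3}\rceil$. For $\mu=0$ and $T\le e^d$, this already holds with $m=1$.

### 4.3 Lower Bounds for the Bandit Setting

Here $\mathcal C=\mathbb R^d_+$, $\mathcal X=\mathbb R^d_+\cap\mathcal B$ and $r\le1/(4\sqrt d)$. The last condition loses only a constant factor, since no ball in $\mathcal X$ has radius above $1/\sqrt d$.

**The domains.** Let $2n+1\le d$. Name the first $2n+1$ coordinates of $x$ as $(x^0,a,b)$, with $a,b\in\mathbb R^n$. One can think of $a_i$ and $b_i$ as a Boolean literal and its negation. Fix an integer $1\le k\le n/2$ and $\varepsilon>0$, and set
$$\Delta=\min\left\{1,\sqrt{\varepsilon/(4\mu)}\right\},\qquad s=\frac{n\varepsilon}{k\Delta}.\tag{7}$$
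There are three kinds of decisions. Unspecified coordinates of the first two kinds are zero.

- For $I\subseteq\{1,\dots,n\}$ with $|I|=k$, the point $v_I$ has $a_i=b_i=\Delta/\sqrt n$ for $i\in I$.
- For $\sigma\in\{\pm1\}^n$, the point $z_\sigma$ has $a_i=\Delta/\sqrt n$ when $\sigma_i=1$, and $b_i=\Delta/\sqrt n$ when $\sigma_i=-1$.
- The exploration set $E$ is a compact convex subset of $\mathcal X\cap\{x^0\ge1/2\}$ that contains $c+r\mathcal B$. Here $c=e_0/2+r\mathbf 1$, and $e_0$ is the unit vector of the coordinate $x^0$.

Both the ball $c+r\mathcal B$ and the box $e_0/2+[0,2r]^d$ are valid choices of $E$. For $\Sigma\subseteq\{\pm1\}^n$, let
$$\mathcal K_\Sigma=\operatorname{conv}\big(E\cup\{v_I:|I|=k\}\cup\{z_\sigma:\sigma\in\Sigma\}\big).$$

**The losses.** Define
$$L_\sigma(x)=\frac1{\sqrt n}\Big(\sum_{\sigma_i=1}b_i+\sum_{\sigma_i=-1}a_i\Big),\qquad A_\sigma(x)=\frac{x^0}2+sL_\sigma(x).$$
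We use two versions.

- In the *affine case*, $\mu=0$, $F_\sigma=A_\sigma$ and $\rho=1$.
- In the *masked case*, $F_\sigma(x)=\max\{A_\sigma(x),x^0\}$ and $\rho=4\varepsilon$.

Let $\xi_1,\dots,\xi_T$ be independent with density $\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$, and set
$$f_t(x)=\frac{F_\sigma(x)+\xi_t}4+\frac\mu2\|x\|^2,\qquad g_t(x)=x^0 .\tag{8}$$
Mixtures of the points $v_I$ reveal nothing about $\sigma$. Moving toward $E$ reveals information, but increases both the loss and the violation. In the masked case, only very short moves are informative.

**Theorem 3.** There is a universal constant $c_0>0$ with the following property. Let $d\ge100$, $0<r\le1/(4\sqrt d)$, $\kappa=d/r$ and $\mu\in[0,1/2]$. Suppose that a bandit learner makes at most $e^{d/40}$ oracle calls. Suppose also that it guarantees $\mathbb E[\mathrm{Regret}_T]\le R$ and $\mathbb E[Q_T]\le V$ on all instances with an exact one-sided oracle, where $0<R\le c_0T$. Then
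$$\min\{R,V\}\ge\frac{c_0\,\kappa^2T^2}{R^2(\mu+R/T)} .\tag{9}$$
If the guarantees are required only for affine losses, then $\min\{R,V\}\ge c_0\kappa^2T^2/R^2$.

**Remark.** Inequality (9) gives $R=\Omega(\min\{T,\Gamma_\kappa\})$. Together with Theorem 2, it shows that for $T\ge\kappa^2$ and every call budget between $T$ and $e^{d/40}$, the minimax regret is
$$\Theta\left(\min\left\{\sqrt{d/r}\;T^{3/4},\ \mu^{-1/3}(dT/r)^{2/3}\right\}\right).$$
Moreover, $\Gamma_\kappa^3(\mu+\Gamma_\kappa/T)\le2\kappa^2T^2$. Hence a regret bound $K\Gamma_\kappa\le c_0T$ with $K\ge1$ forces $V\ge c_0\Gamma_\kappa/(2K^3)$.

The affine case transfers to the model of Kakade et al. (2009). There the learner plays in a set $\mathcal S$, loss vectors are nonnegative, and an $\alpha$-approximation oracle is available. The learner is also given a $\beta$-barycentric spanner: a basis inside $\mathcal S$ in which every point of $\mathcal S$ has coefficients bounded by $\beta$.

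**Corollary 1.** Let $\alpha\ge1$ and $d\ge100$. Consider that model in dimension $d+1$, with decisions and loss vectors of norm $O(1)$ and $\beta=O(d)$. Every bandit learner that makes at most $e^{d/40}$ calls has worst-case expected $\alpha$-regret $\Omega(T^{2/3})$.

**Remark.** Taking $d=\lceil\ln^2T\rceil$ rules out $\alpha$-regret $\mathrm{poly}(d)\,T^{2/3-\nu}$ with $\mathrm{poly}(d,T)$ calls, for every $\nu>0$. This also covers bounds on the expected number of calls. Indeed, stopping a learner at $T$ times that bound changes its expected regret by $O(1)$.

The barrier remains when the learner has a complete description of the domain. In the next theorem, the learner is a randomized Turing machine that reads binary digits of its feedback.

**Theorem 4.** There is a family of polytopes, each described by a Boolean formula and a rational number, that satisfy Assumption 1 with $r=1/(4d)$ and have exact one-sided oracles computable in polynomial time. Fix $K,\nu>0$. Unless NP = RP, no bandit learner running in time polynomial in $T$ and the description length guarantees either of the following on this family:

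- expected regret at most $Kd^KT^{3/4-\nu}$ for convex losses;
- expected regret at most $Kd^KT^{2/3-\nu}$ for affine losses, or for $\tfrac12$-strongly convex losses.

**Remark.** With unlimited time, regret $\widetilde O(d^{3/2}\sqrt T)$ is attainable on these domains (Bakhtiari et al. 2026). Computation therefore changes the exponent of $T$, even for a fixed loss with independent noise.

### 4.4 Two-Sided Approximate Oracles

For linear losses, removing the sign restriction removes the barrier.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold, the oracle is two-sided but not necessarily exact, the losses are affine, and $g_t\equiv0$. There is a bandit learner with
$$\mathbb E[\mathrm{Regret}_T]=O\big(d^{3/2}\sqrt{T\ln(4T/r)}\big)$$
that makes $\mathrm{poly}(d,T,1/r)$ oracle calls in expectation.

**Remark.** After rescaling, this covers reward maximization over any family $\mathcal S\subseteq\{0,1\}^d$ that contains the singletons and is closed under taking subsets. An approximation algorithm for such a packing problem becomes two-sided if we discard the items of negative weight, as in Lavi and Swamy (2011). With the ball chosen inside the standard simplex, our decisions are explicit mixtures of members of $\mathcal S$. The proof needs only bounded unbiased feedback, so a random member can be played instead.

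## 5 Conclusion and Future Work

With a one-sided oracle, the bandit rates $T^{3/4}$ and $T^{2/3}$ are optimal. One call per round attains them, even with time-varying constraints, and $e^{d/40}$ calls improve the regret by at most a constant factor.

Three questions remain. First, our hard domains are constructed for the proof, and we do not know whether a classical problem such as metric TSP has the same barrier. Second, Theorem 5 bounds oracle calls rather than running time, and covers only affine losses. Third, our $O(T^{2/3})$ CCV bound uses $\lceil T^{1/3}\rceil$ calls per round, which may be unnecessary in low dimension.

## A Theoretical Analysis

### A.1 Proof of Theorems 1 and 2

Let $u$ attain the minimum in (1). Write $\Gamma=\Gamma_\kappa$ and $\omega_t=\omega(p_t)$, and let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Under full information all quantities are deterministic.

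Since $T\ge\kappa^2$, we have $\max\{\kappa^2,T^{2/3}\}\le\Gamma\le T$. It follows that
$$\delta_t\le\tfrac14,\qquad W_{t+1}\ge W_t\ge\kappa^2\delta_t^{-3},\qquad\sum_{t=1}^T\delta_t\le\tfrac32\Gamma .\tag{10}$$
For the last inequality, use $\delta_t\le(\kappa^2/\Gamma)^{1/3}$ if the first term attains the minimum defining $\Gamma$, and $\delta_t\le(\kappa^2/(\mu t))^{1/3}$ otherwise. All decisions are convex combinations of points of $\mathcal K$, so they are feasible.

We use the potential $\Phi(w,y)=\|y-u\|^2+\|[w-y]\|^2$ and two lemmas.

**Lemma 2.** One repetition of Step 5 does not increase $\|p\|$, and decreases $\Phi$ by at least $\frac25\omega(p)$.

**Lemma 3.** The vector $\bar q_t=\mathbb E_tq_t$ lies in $\mathcal C$. For every $\bar p$ with $\|\bar p\|\le\|p_t\|$,
$$\langle\bar q_t,w_t-u-2\bar p\rangle\ge\mathbb E_t\tilde f_t(x_t)-f_t(u)+\tfrac\mu2\|w_t-u\|^2-2\|p_t\|-6\delta_t .$$
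Moreover, $2\|q_t\|^2/W_{t+1}\le4\delta_t+h_t(x_t)/(4\delta_t)$.

**One round.** Define $\Psi_t=W_t\big(\Phi(w_t,y_t)+\frac25m\omega_t\big)$ and
$$\bar y=w_t+\frac{W_t}{W_{t+1}}(y_t-w_t),\qquad\bar p=[w_t-\bar y]=\frac{W_t}{W_{t+1}}p_t .$$
Both vectors are determined before $x_t$ is drawn. By convexity and $\|w_t-u\|\le2$,
$$\begin{aligned}W_{t+1}\Phi(w_t,\bar y)&\le W_t\Phi(w_t,y_t)+(W_{t+1}-W_t)\|w_t-u\|^2\\&\le\Psi_t-\tfrac3{10}mW_t\omega_t+\mu\|w_t-u\|^2 .\end{aligned}$$

Step 4 produces $y=\bar y-q_t/W_{t+1}$. By Lemma 2, each repetition of Step 5 lowers $\Phi$ by at least $\frac25\omega_{t+1}$. Using Lemma 1,
$$\Psi_{t+1}\le W_{t+1}\Phi(w_t,y)\le W_{t+1}\Phi(w_t,\bar y)-2\langle q_t,\bar y-u-\bar p\rangle+\frac{2\|q_t\|^2}{W_{t+1}} .$$
Since $\bar q_t\in\mathcal C$, Lemma 1 gives $\langle\bar q_t,\bar y\rangle\ge\langle\bar q_t,w_t-\bar p\rangle$. Lemma 3 now yields
$$\mathbb E_t\Big[\Psi_{t+1}+2\big(f_t(x_t)-f_t(u)\big)+\frac{h_t(x_t)}{4\delta_t}\Big]\le\Psi_t-\tfrac3{10}mW_t\omega_t+4\|p_t\|+16\delta_t .$$

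If $\|p_t\|>4\delta_t$, then $\omega_t\ge(4\delta_t)^3\|p_t\|$, so (10) gives $W_t\omega_t\ge64\|p_t\|$. In all cases, therefore, $4\|p_t\|\le W_t\omega_t/10+16\delta_t$. Sum over rounds and use $\Psi_1\le256\Gamma$ and (10). For every $t\le T$,
$$\mathbb E\sum_{j=1}^t\Big[2\big(f_j(x_j)-f_j(u)\big)+\frac{h_j(x_j)}{4\delta_j}+\frac m5W_j\omega_j\Big]\le304\,\Gamma .$$
Taking $t=T$ proves the regret bounds. Since $f_j(x_j)-f_j(u)\ge-2$, we also have
$$\mathbb E\sum_{j=1}^t\Big[\frac{h_j(x_j)}{4\delta_j}+\frac m5W_j\omega_j\Big]\le304\,\Gamma+4t .\tag{11}$$

**Violation.** Put $\pi_t=\min\{1,\|p_t\|\}$, so that $\pi_t^4\le\omega_t$. By (4) and $g_t\le1$,
$$g_t(x_t)^+\le h_t(x_t)+3\delta_t+2\pi_t .$$
The sequence $\delta_t$ is nonincreasing, so summation by parts in (11) gives
$$\tfrac14\,\mathbb E\sum_th_t(x_t)\le304\,\Gamma\delta_1+4\sum_t\delta_t=O(\Gamma).$$
It remains to bound $\mathbb E\sum_t\pi_t$, which we do in two ways.

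First, Step 3 and (11) give $\mathbb EW_{T+1}=O(T)$, while $W_{T+1}\ge\prod_t(1+m\omega_t/40)$. Let $\chi_t=\min\{1,m\pi_t^4\}$. Taking logarithms and applying Jensen's inequality gives $\mathbb E\sum_t\chi_t=O(\ln T)$. Since $\pi_t\le(\chi_t/m)^{1/4}+\chi_t$, Hölder's inequality yields
$$\mathbb E\sum_t\pi_t=O\big(T^{3/4}(\ln T/m)^{1/4}+\ln T\big),$$
and $\ln T=O(\Gamma)$.

Second, let $\mu>0$, and note that $W_j\ge\mu j$. For $\Gamma\le t\le T$, inequality (11) gives $\mathbb E\sum_{t/2<j\le t}\pi_j^4=O(1/(m\mu))$. By Hölder's inequality, this block contributes $O(t^{3/4}(m\mu)^{-1/4})$ to $\mathbb E\sum_j\pi_j$. Sum over $t=T,T/2,T/4,\dots$ while $t\ge\Gamma$. The remaining rounds contribute at most $\Gamma$, so
$$\mathbb E\sum_t\pi_t=O\big(\Gamma+T^{3/4}(m\mu)^{-1/4}\big).$$
The smaller of the two estimates proves the CCV bounds. ∎

### A.2 Proof of Theorem 3

We need three lemmas. For $\ell\in\mathbb R^d_+$, let $\hat\sigma(\ell)_i=1$ if the cost of $a_i$ is at most that of $b_i$, and let $\hat\sigma(\ell)_i=-1$ otherwise.

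**Lemma 4.** If $\ell\ge0$ and $\langle\ell,z_\sigma\rangle<\min_I\langle\ell,v_I\rangle$, then $\sigma$ and $\hat\sigma(\ell)$ differ in fewer than $2k$ positions.

**Lemma 5.** Let $s\le1/8$. The functions (8) satisfy Assumption 2, and the following hold.

1. For $x\in\mathcal K_\emptyset$, we have $|sL_\sigma(x)-\varepsilon|\le2sx^0$. If also $x^0>\rho$, then $F_\sigma(x)=x^0$.
2. For $x\in\mathcal K_\emptyset$, we have $f_t(x)-f_t(z_\sigma)\ge\varepsilon/8+x^0/16$.
3. If $\sigma\in\Sigma$, and either $|\Sigma|=1$ or $k=1$, then $z_\sigma$ minimizes every $f_t$ over $\mathcal K_\Sigma$.
4. If $E=c+r\mathcal B$, then $\|a-b\|^2\le8r^2(x^0)^2$ on $\mathcal K_\emptyset$.

**Lemma 6.** Consider a randomized procedure that runs for at most $T$ rounds. In each round it chooses $x_t$, and then either stops or observes $F(x_t)+\xi_t$. Let $P$ be the law of its seed and observations, and let $P'$ be the corresponding law for a function $F'$. There is a law $M$ such that
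$$\mathrm{KL}(P\|M)\le\tfrac52\,\mathbb E_P\sum_{t\text{ observed}}\big(F(x_t)-F'(x_t)\big)^2,$$
and the same inequality holds with $P'$ in place of $P$.

**Parameters.** Let $n$ be the largest multiple of 8 with $2n+1\le d$. Then $n\ge48$ and $n\ge2d/5$, so the learner makes at most $e^{n/16}$ calls. Set
$$k=\frac n8,\qquad E=c+r\mathcal B,\qquad\varepsilon=\frac{32R}T,\qquad B=\frac{n^2}{1280\,s^2r^2\rho}.$$
By (7), $s^2=64\varepsilon\max\{\varepsilon,4\mu\}$. Thus $s\le1/8$ whenever $R\le2^{-18}T$.

**Two runs.** Fix an exact one-sided oracle $\mathcal O_\emptyset$ for $\mathcal K_\emptyset$. Let $\mathcal O_\sigma(\ell)$ return $z_\sigma$ if it is strictly cheaper than $\mathcal O_\emptyset(\ell)$, and return $\mathcal O_\emptyset(\ell)$ otherwise. This is an exact oracle for $\mathcal K_{\{\sigma\}}$.

Draw $\sigma$ uniformly, and run the learner twice with the same seed and the same functions (8). The *real run* uses $(\mathcal K_{\{\sigma\}},\mathcal O_\sigma)$. The *reference run* uses $(\mathcal K_\emptyset,\mathcal O_\emptyset)$. Both are valid instances because $g_t(v_I)=0$. In particular, the reference run stays in $\mathcal K_\emptyset$ almost surely.

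Let $\tau$ be the first round of the reference run with $\sum_{t\le\tau}x_t^0>B$, and let $\tau=T+1$ if there is none. Let $Y$ consist of the seed and the values $F_\sigma(x_t)+\xi_t$ for $t<\tau$ in that run. Then $Y$ determines all its queries and decisions up to and including $x_{\min\{\tau,T\}}$.

**Information.** Let $\sigma^j$ be $\sigma$ with position $j$ flipped. Then $|F_\sigma(x)-F_{\sigma^j}(x)|\le s|a_j-b_j|/\sqrt n$. By parts 1 and 4 of Lemma 5, every $x\in\mathcal K_\emptyset$ satisfies
$$\sum_{j=1}^n\big(F_\sigma(x)-F_{\sigma^j}(x)\big)^2\le\frac{8s^2r^2}n(x^0)^2\,\mathbf 1\{x^0\le\rho\}\le\frac{8s^2r^2\rho}n\,x^0 .$$

The signs are independent, so $I(\sigma;Y)\le\sum_jI(\sigma_j;Y\mid\sigma_{-j})$. Mutual information is at most the average divergence from any fixed law. For each $j$ and $\sigma_{-j}$, use the law given by Lemma 6 for the pair $F_\sigma,F_{\sigma^j}$. We obtain
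$$I(\sigma;Y)\le\frac{20s^2r^2\rho}n\,\mathbb E\sum_{t<\tau}x_t^0\le\frac{20s^2r^2\rho B}n=\frac n{64}.$$

**The runs agree.** Let $\mathcal L(Y)$ be the set of sign vectors at Hamming distance less than $n/4$ from $\hat\sigma(\ell)$, for some reference query $\ell$ made before $x_{\min\{\tau,T\}}$. By Hoeffding's inequality, each query accounts for at most a fraction $e^{-n/8}$ of the cube. Hence $\mathcal L(Y)$ occupies at most a fraction $e^{-n/16}$.

Apply data processing to the event $\{\sigma\in\mathcal L(Y)\}$, under the joint law and under the product of the marginals. This gives Fano's bound
$$\Pr[\sigma\in\mathcal L(Y)]\le\frac{I(\sigma;Y)+\ln2}{n/16}\le\frac14+\frac{16\ln2}{48}<\frac12 .$$
If $\sigma\notin\mathcal L(Y)$, Lemma 4 shows that the two oracles agree on all these queries. By induction, the two runs then make the same decisions through round $\min\{\tau,T\}$.

**Conclusion.** By Lemma 5(3), every round of the real run has nonnegative regret. The assumed guarantees survive averaging over $\sigma$ and the noise. By Markov's inequality, $\mathrm{Regret}_T<4R$ with probability at least $3/4$. So with probability at least $1/4$, both this event and $\sigma\notin\mathcal L(Y)$ occur.

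On that intersection we must have $\tau\le T$. Otherwise Lemma 5(2) would give $\mathrm{Regret}_T\ge\varepsilon T/8=4R$. Consequently $Q_T>B$, and Lemma 5(2) gives $\mathrm{Regret}_T\ge B/16$. Taking expectations,
$$V\ge B/4,\qquad R\ge B/64 .$$
In the masked case $s^2\rho=256\varepsilon^2\max\{\varepsilon,4\mu\}$, and in the affine case $s^2\rho=64\varepsilon^2$. Substituting $\varepsilon=32R/T$ and $n/r\ge2\kappa/5$ into $B$ proves both claims. ∎

### A.3 Proof of Corollary 1

Take the affine instances of Section A.2 with $r=1/(4\sqrt d)$. Add $1/4$ to each loss, so that its constant term is nonnegative. For each domain $\mathcal K$, let $\mathcal S'=\mathcal K\times\{1\}$. The losses become nonnegative linear functions on $\mathcal S'$.

Put $\mathcal S=\mathcal S'\cup\alpha^{-1}\mathcal S'$. The points $(c,1)$ and $(c+re_i,1)$, with $e_i$ ranging over the coordinate vectors, form a barycentric spanner of both sets. Its parameter is at most $1+2\sqrt d/r=O(d)$.

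An exact one-sided oracle for $\mathcal S'$ is an $\alpha$-approximation oracle for both $\mathcal S'$ and $\mathcal S$. The learner therefore behaves identically on the two sets, and so plays only in $\mathcal S'$. Its $\alpha$-regret on $\mathcal S$ equals its ordinary regret on $\mathcal S'$. By Section A.2, this is $\Omega(\min\{T,(\kappa T)^{2/3}\})=\Omega(T^{2/3})$ in the worst case. ∎

### A.4 Proof of Theorem 4

**The family.** Let $\varphi$ be a formula on $n\ge4$ variables, padded so that $n$ is a perfect square. Let $\Sigma$ be its set of satisfying assignments. Take $d=2n+1$, $k=1$, $r=1/(4d)$, $E=e_0/2+[0,2r]^d$ and a rational $\Delta\in(0,1]$. The domain is $\mathcal K_\Sigma$.

By Lemma 4, any $\ell\ge0$ is minimized at one of the following points: $e_0/2$; one of the $n$ points $v_I$; or some $z_\sigma$ with $\sigma\in\Sigma$ within distance one of $\hat\sigma(\ell)$. An exact oracle therefore needs only $n+1$ evaluations of $\varphi$. Membership in $\mathcal K_\emptyset$, the hull of a box and $n$ points, can be decided by linear programming.

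**Parameters.** Suppose that a learner has one of the stated regret bounds. Increase that bound by a factor of at most four, to a number $R$ such that $16R/T$ is an integer power of four. Set $\varepsilon=32R/T$, and define $\Delta$ and $s$ by (7). For $\mu\in\{0,1/2\}$, the number $\Delta$ is rational.

For affine or $\frac12$-strongly convex losses, $s^2\rho R=O(n^2R^3/T^2)$. For general convex losses, $s^2\rho R=O(n^2R^4/T^3)$. In each case, a sufficiently large $T=\mathrm{poly}(d)$ ensures
$$s\le1/8,\qquad s^2\rho R\le2^{-15}.$$

**The test.** Let $F_0$ be obtained from $F_\sigma$ by replacing $sL_\sigma$ with the constant $\varepsilon$. It does not depend on $\sigma$, and the corresponding losses (8) satisfy Assumption 2. Run the learner on these losses. After each decision $x_t$:

1. Accept if $x_t\notin\mathcal K_\emptyset$.
2. Otherwise, reject if $\sum_{j\le t}x_j^0>64R$ or $t=T$.
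3. Otherwise, supply the feedback and continue.

If $\varphi$ is unsatisfiable, the domain is $\mathcal K_\emptyset$, so the test never accepts.

Now let $\sigma$ satisfy $\varphi$, and consider the same test with $F_\sigma$ in place of $F_0$. By parts 2 and 3 of Lemma 5, rejection implies that the completed run has regret at least $\min\{64R/16,\varepsilon T/8\}=4R$. So this version accepts with probability at least $3/4$.

On $\mathcal K_\emptyset$, Lemma 5(1) gives $|F_0-F_\sigma|\le2sx^0$, and both functions equal $x^0$ when $x^0>\rho$. Hence $(F_0-F_\sigma)^2\le4s^2\rho\,x^0$ there. Both divergences in Lemma 6 are thus at most $640s^2\rho R\le1/32$. By Pinsker's inequality and the triangle inequality, the two transcripts are within $1/4$ in total variation. The actual test therefore accepts with probability at least $1/2$.

Finally, the noise is distributed as the median of five independent uniform variables on $[-1,1]$. The polynomially many feedback digits that the learner reads can thus be generated exactly from polynomially many random bits, except on an event of exponentially small probability. We reject on that event. This places SAT in RP. ∎

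### A.5 Proof of Theorem 5

We combine continuous exponential weights with cuts, as in Hazan et al. (2018), and the sampling scheme of Abernethy, Hazan and Rakhlin (2008).

We use the following facts from Lovász and Vempala (2007, Section 5). If a real random variable $X$ is log-concave with mean zero and variance one, then its density is at most one, $\Pr[X\le0]\ge1/e$, and $\Pr[|X|>t]\le e^{1-t}$. The tail bound gives $\mathbb E|X|^j\le e\,j!$, and hence
$$\ln\mathbb Ee^{\lambda X}\le6\lambda^2\qquad\text{for }|\lambda|\le1/2 .\tag{12}$$

Set $\zeta=r/T$ and $H=\ln(4/\zeta)$. If $T<dH$, the trivial regret bound $2T$ suffices. Otherwise let $\eta=\frac1{16}\sqrt{H/(dT)}\le1/(16d)$.

**Lemma 7.** Given $y$ with $\|y\|\le3$, one can use $O(\zeta^{-4})$ calls either to *certify* $y$, by finding $w\in\mathcal K$ with $\|w-y\|\le\zeta$, or to find a halfspace that contains $\mathcal U+\frac\zeta2\mathcal B$ and has $y$ on its boundary.

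**The learner.** Maintain a convex body $P$, initially $2\mathcal B$. In round $t$, consider the log-concave weight
$$\mathbf 1_P(z)\exp\Big(-\eta\sum_{j<t}\langle\hat\ell_j,z-\bar z_j\rangle\Big).$$
Let $Z$ be its integral. Let $\bar z_t$ and $S_t$ be the mean and covariance of the normalized density.

Apply Lemma 7 to the $2d$ points $\bar z_t\pm\frac18S_t^{1/2}e_i$. If a halfspace is found, intersect $P$ with it, recompute the moments, and start again. Once all $2d$ points are certified, draw an index $i$ and a sign $\varsigma$ uniformly, and set
$$y=\bar z_t+\tfrac\varsigma8S_t^{1/2}e_i,\qquad x_t=(1-\tfrac1T)y+\tfrac1Tc,\qquad\hat\ell_t=8d\,\varsigma f_t(x_t)S_t^{-1/2}e_i .$$
If $w$ certifies $y$, then $x_t=(1-\frac1T)w+\frac1T\big(c+(T-1)(y-w)\big)\in\mathcal K$.

**Analysis.** The boundary of each cut is within $1/8$ of a standard deviation from the mean. It therefore removes at least a fraction $1/e-1/8>1/5$ of the weight. The ball $u+\frac\zeta2\mathcal B$ around the comparator is never cut, so each round has finitely many cuts. That ball also bounds the density above. By induction on $t$, the matrices $S_t^{-1}$ are therefore bounded, and all expectations below exist.

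Since $\hat\ell_t^\top S_t\hat\ell_t\le64d^2$, inequality (12) shows that each weight update increases $\ln Z$ by at most $384\eta^2d^2$. Jensen's inequality on the surviving ball bounds the final $Z$ below by
$$\operatorname{vol}(\tfrac\zeta2\mathcal B)\exp\Big(\eta\sum_t\langle\hat\ell_t,\bar z_t-u\rangle\Big).$$
If $J$ is the total number of cuts, it follows that
$$\eta\sum_{t=1}^T\langle\hat\ell_t,\bar z_t-u\rangle+\frac J5\le dH+384\eta^2d^2T=\tfrac52dH .\tag{13}$$

For affine losses, $\mathbb E_t\hat\ell_t=(1-1/T)\nabla f_t$. Hence
$$\mathbb E_tf_t(x_t)-f_t(u)\le\mathbb E_t\langle\hat\ell_t,\bar z_t-u\rangle+2/T .$$
Taking expectations in (13) bounds the regret by $5dH/(2\eta)+2=O(d^{3/2}\sqrt{TH})$.

Also $\mathbb E_t\langle\hat\ell_t,\bar z_t-u\rangle\ge-3$, so (13) gives $\mathbb EJ=O(dH+\eta T)$. Lemma 7 is used at most $2d(T+J)$ times, which proves the bound on the number of calls. ∎

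## B Supporting Lemmas

### B.1 Proof of Lemma 2

Primes denote updated values. We have $\|v-w-p\|^2\le9\max\{1,\|p\|^2\}$ and $\gamma\max\{1,\|p\|^2\}=\|p\|^2/5$. By Lemma 1,
$$\|p'\|^2\le\|p+\gamma(v-w-p)\|^2\le\|p\|^2+2\gamma\langle p,v-w\rangle-\tfrac15\gamma\|p\|^2 .$$
Since $\langle p,v-w\rangle\le0$, this proves the first claim. Next,
$$\|y'-u\|^2\le\|y-u\|^2+2\gamma\langle p,y-u\rangle+\tfrac15\gamma\|p\|^2 .$$
The oracle guarantees $\langle p,v-u\rangle\le0$, and Lemma 1 gives $\langle p,y-w\rangle=-\|p\|^2$. Adding the two displays shows that $\Phi$ decreases by at least $2\gamma\|p\|^2=\frac25\omega(p)$. ∎

### B.2 Proof of Lemma 3

We drop the index $t$.

**Full information.** Clearly $q\in\mathcal C$. Strong convexity gives
$$\langle\nabla f(w),w-u-2\bar p\rangle\ge f(w)-f(u)+\tfrac\mu2\|w-u\|^2-2\|p\| .$$
If $h(w)>0$, then $g(u)\le0$ gives $\langle\nabla g(w),w-u-2\bar p\rangle\ge g(w)-2\|p\|\ge h(w)$. These inequalities prove the first bound. For the second, $\|q\|\le1/(2\delta)$ and (10) give $2\|q\|^2/W_{t+1}\le\delta/2$.

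**Bandit feedback.** Let $o=(1-\delta)w+\delta c$, and let $z$ be uniform in the ball $o+\delta r\mathcal B\subseteq\mathcal K$. The decision $x$ is uniform on its boundary. Both $\|z-w\|$ and $\|z-x\|$ are at most $2\delta$. For Lipschitz $\phi$, the divergence theorem gives
$$\mathbb E\Big[\frac\kappa\delta\phi(x)\theta\Big]=\mathbb E\nabla\phi(z),\qquad\mathbb E\phi(x)=\mathbb E\Big[\phi(z)+\frac{\langle\nabla\phi(z),z-o\rangle}d\Big].\tag{14}$$
Thus $\bar q=\mathbb E[\nabla f(z)+\nabla h(z)/(4\delta)]$. Almost surely, $\nabla h(z)$ equals $\nabla g(z)$ when $h(z)>0$, and equals zero otherwise. Hence $\bar q\in\mathcal C$.

For the loss, use $\|z-u\|^2\ge\|w-u\|^2-8\delta$ and $\mu\le1/2$:
$$\begin{aligned}\langle\nabla f(z),w-u-2\bar p\rangle&\ge f(z)-f(u)+\tfrac\mu2\|z-u\|^2-2\delta-2\|p\|\\&\ge f(x)-f(u)+\tfrac\mu2\|w-u\|^2-6\delta-2\|p\| .\end{aligned}$$

For the penalty, let $b=w-z-2\bar p-(z-o)/d$, so that $\|b\|\le2\|p\|+3\delta$. When $h(z)>0$,
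$$\langle\nabla h(z),z-u+b\rangle\ge g(z)-\|b\|\ge h(z).$$
When $h(z)=0$, the outer terms are both zero. Rearranging,
$$\langle\nabla h(z),w-u-2\bar p\rangle\ge h(z)+\frac{\langle\nabla h(z),z-o\rangle}d .$$
By (14), the right side has mean $\mathbb Eh(x)$. Combining the loss and penalty estimates proves the first bound.

Finally, (10), $|f|\le1$ and $0\le h\le1$ give
$$\frac{2\|q\|^2}{W_{t+1}}\le2\delta\,\tilde f(x)^2\le4\delta\Big(1+\frac{h(x)^2}{16\delta^2}\Big)\le4\delta+\frac{h(x)}{4\delta}.\qquad∎$$

### B.3 Proof of Lemma 4

Let $\lambda_i$ be the sum of the costs of $a_i$ and $b_i$. Suppose that $\sigma$ differs from $\hat\sigma(\ell)$ on a set $J$ of size $2k$. For each $i\in J$, the point $z_\sigma$ uses a coordinate of cost at least $\lambda_i/2$. Let $I$ consist of the $k$ indices of $J$ with the smallest $\lambda_i$. Since all costs are nonnegative,
$$\langle\ell,z_\sigma\rangle\ge\frac\Delta{\sqrt n}\sum_{i\in J}\frac{\lambda_i}2\ge\frac\Delta{\sqrt n}\sum_{i\in I}\lambda_i=\langle\ell,v_I\rangle .$$
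This contradicts the hypothesis. ∎

### B.4 Proof of Lemma 5

The gradient of $L_\sigma$ is a nonnegative unit vector. So on $\mathcal X$, the convex function $F_\sigma$ takes values in $[0,1]$ and has nonnegative subgradients of norm at most one. Assumption 2 follows from (8) and $\mu\le1/2$. We also note that
$$F_\sigma(z_\sigma)=A_\sigma(z_\sigma)=0,\qquad\|z_\sigma\|=\Delta,\qquad\mu\Delta^2\le\varepsilon/4 .$$

Write $x\in\mathcal K_\emptyset$ as $(1-\lambda)v+\lambda y$, where $v$ is a mixture of the $v_I$ and $y\in E$. Since $v^0=0$ and $y^0\ge1/2$, we have $\lambda\le2x^0$.

*Part 1.* We have $L_\sigma(v)=k\Delta/n=\varepsilon/s$, and both $L_\sigma(v)$ and $L_\sigma(y)$ lie in $[0,1]$. Hence $|sL_\sigma(x)-\varepsilon|\le s\lambda\le2sx^0$. Since $s\le1/8$,
$$\varepsilon+\tfrac14x^0\le A_\sigma(x)\le\varepsilon+\tfrac34x^0 .\tag{15}$$
In the masked case, $x^0>4\varepsilon$ therefore implies $F_\sigma(x)=x^0$. In the affine case, $x^0>\rho=1$ cannot occur.

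*Part 2.* By (15),
$$f_t(x)-f_t(z_\sigma)\ge\tfrac14\big(\varepsilon+\tfrac14x^0\big)-\tfrac\mu2\Delta^2\ge\tfrac\varepsilon8+\tfrac{x^0}{16}.$$

*Part 3.* We first check that $A_\sigma\ge\varepsilon$ on $\mathcal K_{\Sigma\setminus\{\sigma\}}$. On $\mathcal K_\emptyset$ this is (15). If $k=1$ and $\sigma'\ne\sigma$, then $A_\sigma(z_{\sigma'})\ge s\Delta/n=\varepsilon$.

Any point of $\mathcal K_\Sigma$ has the form $\bar x=(1-\vartheta)z_\sigma+\vartheta x'$ with $x'\in\mathcal K_{\Sigma\setminus\{\sigma\}}$. By linearity, $F_\sigma(\bar x)\ge A_\sigma(\bar x)\ge\vartheta\varepsilon$. By nonnegativity of the coordinates, $\|\bar x\|^2\ge(1-2\vartheta)\Delta^2$. Thus
$$f_t(\bar x)-f_t(z_\sigma)\ge\vartheta\big(\varepsilon/4-\mu\Delta^2\big)\ge0 .$$

*Part 4.* The blocks $a$ and $b$ coincide at $v$ and at $c$. Hence, at $x$,
$$\|a-b\|\le\sqrt2\,\lambda\|y-c\|\le2\sqrt2\,r\,x^0 .\qquad∎$$

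### B.5 Proof of Lemma 6

Given the past, let $\phi$ and $\phi'$ be the densities of the next observation under $F$ and $F'$. Define $M$ by running the same procedure with each observation drawn from $\bar\phi=(\phi+\phi')/2$. Bounding the Kullback–Leibler divergence by the chi-squared divergence,
$$\mathrm{KL}(\phi\|\bar\phi)\le\int\frac{(\phi-\phi')^2}{2(\phi+\phi')}\le\int\big(\sqrt\phi-\sqrt{\phi'}\big)^2 .$$
The two square roots are translates of $\psi(\xi)=\sqrt{15/16}\,(1-\xi^2)^+$, with shifts that differ by $F(x_t)-F'(x_t)$. The function $\psi$ is absolutely continuous, and its derivative has squared $L^2$ norm $5/2$. The last integral is therefore at most $\frac52\big(F(x_t)-F'(x_t)\big)^2$.

The chain rule for the divergence gives the claim for $P$. The law $M$ is symmetric in $F$ and $F'$, so the claim for $P'$ follows as well. ∎

### B.6 Proof of Lemma 7

Start from $w=c$ and repeat the following. Set $p=w-y$, and certify $y$ if $\|p\|\le\zeta$. Otherwise compute $v=\mathcal O(p)$.

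If $\langle p,v-y\rangle\ge\|p\|^2/2$, then every $u\in\mathcal U$ satisfies $\langle p,u-y\rangle\ge\zeta\|p\|/2$. The halfspace $\{z:\langle p,z-y\rangle\ge0\}$ then has the required properties.

If not, then $\langle p,w-v\rangle>\zeta^2/2$. Replace $w$ by $w+\frac{\zeta^2}8(v-w)\in\mathcal K$. Since $\|v-w\|\le2$, this lowers $\|p\|^2$ by at least $\zeta^4/16$. Initially $\|p\|^2\le16$, so the procedure ends after $O(\zeta^{-4})$ calls. ∎
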